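\documentclass[aps,10pt,a4paper,amsmath,amssymb,nofootinbib,notitlepage,tightenlines,onecolumn]{revtex4-2}
\usepackage{amsthm,bbm,enumitem,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\kB}{k_\mathrm{B}}
\newcommand{\ws}{w_\star}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The second laws for finite models with finite batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean work needed to turn one pattern into another is bounded by the drop in entropy rate, but this bound takes for granted a battery that can absorb any fluctuation.
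Here, I determine the cost when the battery, like the memory, is finite.
The results hold for any two patterns, classical or quantum, that ergodic finite-memory sources can write on energetically degenerate tapes.
All Gibbs-preserving operations are allowed, and only the statistics of the output are prescribed.
Suppose a machine receives the same work at every step, must stay accurate for $L$ steps, and can store free energy $c\,\kB T\ln L$.
I show that as $L\to\infty$ there is a sharp threshold for the work.
It is the supremum of the difference between a R\'enyi entropy rate of the input and one of the output, over orders $\alpha,\alpha'$ on the same side of $1$ with $1/(1-\alpha)-1/(1-\alpha')=c$.
This single formula passes from the R\'enyi second laws of one-shot thermodynamics at $c=0$ to the entropy-rate bound as $c\to\infty$.
It also gives the least exponential averages of the work drawn from an unlimited battery, and I construct one finite model that comes arbitrarily close to all of these at once.
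\end{abstract}

\maketitle

\section{Introduction}
Order in data can be exchanged for work~\cite{Landauer61,Bennett82}, and a patterned tape can therefore serve as fuel~\cite{MandalJ12,BoydMC16,GarnerTVG17,BoydMC18}.
A realistic machine meets such a tape one cell at a time, and can remember only a finite amount about it.
Garner~\cite{Garner21} studied these \emph{finite models}.
He showed that turning a pattern $X$ into a pattern $Y$ costs them on average at least $\kB T(h_X-h_Y)$ per step, where $h$ is the entropy rate (see also~\cite{BoydMC16}), and he used delay buffers to approach this bound when generating patterns with finitely many causal states.
He left open whether the bound is always tight, and how quantum devices perform.

One part of this picture is still infinite.
The memory is bounded so that the machine cannot hide entropy in it, but the battery must pay for every run of expensive cells, however long.
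Memory and battery can stand in for each other, so a machine that is finite in earnest should have a limit on both.
What is the second law for such a machine?

Two bodies of work suggest different answers.
In the theory of information reservoirs, the entropy rate alone sets the value of a tape, also when the tape is quantum~\cite{HuangRGN23,GerholdF26}.
In one-shot thermodynamics, a guaranteed amount of work is constrained by a whole family of R\'enyi entropies~\cite{BrandaoHNOW15}.
These extra constraints disappear if the machine may become correlated with its outputs~\cite{Mueller18}, but correlations are exactly what a pattern prescribes.
It is known that keeping them small can require a logarithmically large catalyst~\cite{RubboliT22}.
None of these results gives the work needed by a machine of given size that must run for a given time.

In this article, I derive that cost for every pair of ergodic, finitely generated patterns on degenerate tapes.
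I first set out the patterns and machines, and define a machine's \emph{capacity}, which counts memory and battery together (Sec.~\ref{sec:setting}).
I then introduce a function $\ws(c)$ that compares R\'enyi entropy rates of two \emph{different} orders (Sec.~\ref{sec:cost}), and a machine that matches the fluctuations of its input to those of its output (Sec.~\ref{sec:sorter}).
Theorem~\ref{thm:exact} shows that, with an unlimited battery, $\ws$ gives the optimal mean work, the optimal worst-case work, and every exponential average between them.
Theorem~\ref{thm:main}, the main result, shows that $\ws(c)$ is the threshold supply of work for a machine of capacity $c\ln L$ that must last for $L\to\infty$ steps.
I apply this to generators, consumers and engines (Sec.~\ref{sec:cycles}), and close by comparing with earlier results (Sec.~\ref{sec:discussion}).

\section{Setting}
\label{sec:setting}
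Logarithms are natural, and work is measured in units of $\kB T=1/\beta$.
All systems are finite-dimensional, and $|A|$ is the dimension of $A$.
An \emph{effect} is an operator $0\le F\le\id$.
For classical systems, one may read states as probability vectors, channels as stochastic matrices, and effects as randomized events.

\subsection{Patterns and their entropy rates.}
\begin{definition}
\label{def:pattern}
A {\bf source} is a channel $\cE$ from a hidden system $S$ to $AS$, where $A$ is a tape cell with zero Hamiltonian, such that $\cM:=\tr_A\circ\,\cE$ has exactly one stationary state $\pi$.
Write $\cE^n$ for $n$ successive uses, and $\rho_n[\omega]:=\tr_S\cE^n(\omega)$.
The {\bf pattern} of the source is the family of $n$-cell states $\rho_n:=\rho_n[\pi]$.
\end{definition}
Every pattern below is of this kind.
Restricting $S$ to the support of $\pi$, we take $\pi$ to be invertible.
These patterns are ergodic finitely correlated states~\cite{FannesNW92}.
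I call a pattern \emph{classical} if its source is a hidden Markov model.
Every irreducible hidden Markov model is allowed, including periodic ones and those with infinitely many causal states.

The R\'enyi entropy rates of a pattern are
\begin{equation}
h_\alpha:=\lim_{n\to\infty}\frac1n H_\alpha(\rho_n),\qquad H_\alpha(\rho):=\frac{\ln\tr\rho^\alpha}{1-\alpha},\qquad 0\le\alpha\le\infty .
\end{equation}
Here $H_0$ is the logarithm of the rank, $H_1$ is the von Neumann entropy, and $H_\infty(\rho)=-\ln\|\rho\|$.
The usual entropy rate is $h:=h_1$.
The input pattern $X$ has cells $A$, states $\rho_n$ and rate $h_X$.
The target pattern $Y$ has cells $B$, states $\sigma_n$ and rate $h_Y$.

\subsection{Finite models.}
\begin{definition}
\label{def:model}
A {\bf finite model} consists of a memory $R$ with Hamiltonian $H_R$, an initial memory state independent of the input, and finitely many completely positive maps $\cT_v$ from $AR$ to $BR$.
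The map $\cT_v$ describes a step that draws work $v$ from outside.
The sum $\sum_v\cT_v$ must not increase the trace, and with $\Gamma:=e^{-\beta H_R}$,
\begin{equation}
\label{eq:gibbs}
\sum_v e^{-v}\,\cT_v(\id_A\otimes\Gamma)\le\id_B\otimes\Gamma .
\end{equation}
The model visits each cell once, in order.
It is {\bf self-contained} with {\bf supply} $w$ if $w$ is the only value of $v$.
\end{definition}
Negative work is work delivered, and any missing trace is the probability that the model \emph{stalls}.
Classically, Eq.~\eqref{eq:gibbs} says that the reverse transition probabilities demanded by detailed balance sum to at most one (compare~\cite{AlhambraMOP16}).
For a single work value, it is the condition for implementing a quantum process with Gibbs-preserving operations and that much work~\cite{FaistR18}.
I take it as the definition of what is thermodynamically allowed.

Let $\tilde\sigma_L$ be the state of the first $L$ output cells, with trace equal to the probability of not stalling.
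The model's \emph{error} over $L$ steps is
\begin{equation}
\epsilon_L:=\max_{0\le G\le\id}\tr\left[G(\sigma_L-\tilde\sigma_L)\right].
\end{equation}
This is the trace distance from the target, with a stall counted as a recognizably wrong output.
It tests all correlations among the $L$ cells.
The model is \emph{exact} if $\epsilon_L=0$ for every $L$.
As in the entropy-rate bound of~\cite{Garner21}, only the two patterns enter: no particular correlation between input and output is demanded.

\subsection{Model capacity.}
A self-contained model may smooth out its needs with a battery, but the battery is then part of $R$.
\begin{definition}
The {\bf capacity} of a finite model is $m:=\ln(\tr\Gamma/\Gamma_{\min})$, where $\Gamma_{\min}$ is the smallest eigenvalue of $\Gamma$.
\end{definition}
This is the most free energy that $R$ can hold above equilibrium.
A degenerate memory has $m=\ln|R|$, and a ladder with energies $0,1,\dots,b$ has $b\le m<b+1$.
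Capacities add when systems are combined.

Let $\cN_W$ be the map from $RA^n$ to $B^n$ that describes $n$ steps with total work $W$, the final memory being ignored.
Iterating Eq.~\eqref{eq:gibbs} and using $\id_R\le\Gamma/\Gamma_{\min}$ gives
\begin{equation}
\label{eq:iterated}
\sum_W e^{-W}\cN_W(\id)\le e^m\id .
\end{equation}
Let $G$ be an effect on the output.
The event ``$G$ occurs and the work is at most $W_0$'' is the effect $F=\sum_{W\le W_0}\cN_W^\dagger(G)$ on $RA^n$, and
\begin{equation}
\label{eq:liouville}
\tr F\le e^{W_0+m}\tr G .
\end{equation}
Thus work and capacity limit how far a model can compress the volume of an event.

\section{Thermodynamic bounds}
\subsection{The cost of rare words.}
\label{sec:cost}
For $0\le c<\infty$, define
\begin{equation}
\label{eq:wstar}
\boxed{\;\ws(c):=\sup\left\{h_\alpha(X)-h_{\alpha'}(Y)\;:\;\frac1{1-\alpha}-\frac1{1-\alpha'}=c\right\}\;}
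\end{equation}
where $\alpha$ and $\alpha'$ both lie in $[0,1)$ or both lie in $(1,\infty]$.
Also set $\ws(\infty):=h_X-h_Y$.

To see where this comes from, consider the least volume of an event of probability $p$:
\begin{equation}
V_n(p):=\min\{\tr F:\ 0\le F\le\id,\ \tr F\rho_n\ge p\}.
\end{equation}
For fixed $0<p<1$, it grows at the entropy rate.
A long-lived machine, however, must also cope with words of exponentially small probability.
Put $t=\alpha/(1-\alpha)$ and $\phi(t):=h_\alpha$, so that $t\ge0$ or $t\le-1$, with $\phi(-1)=h_\infty$.
For $z\ge0$, let
\begin{equation}
\label{eq:gpm}
g^+(z):=\inf_{t\ge0}\,[\phi(t)+tz],\qquad g^-(z):=\sup_{t\le-1}\,[\phi(t)+tz].
\end{equation}

\begin{lemma}
\label{lem:volume}
For every pattern:
\begin{enumerate}[label=\roman*.]
\item $h_\alpha$ exists and is continuous and non-increasing on $[0,\infty]$, and $(1-\alpha)h_\alpha$ is convex on $[0,\infty)$.
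\item If $p_n=e^{-nz+o(n)}$ with $z>0$, then $V_n(1-p_n)=e^{ng^+(z)+o(n)}$ and $V_n(p_n)=e^{ng^-(z)+o(n)}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:spectrum}.
By part i and Eq.~\eqref{eq:gpm}, $g^+$ is continuous and concave, and rises from $g^+(0)=h$ to the limit $h_0$.
Likewise, $g^-$ is continuous and convex, and $g^-(z)+z$ falls from $g^-(0)=h$ to the limit $h_\infty$.
Hence the functions
\begin{equation}
\Delta^\pm(z):=g_X^\pm(z)-g_Y^\pm(z)
\end{equation}
are bounded and continuous, with $\Delta^\pm(0)=h_X-h_Y$.

\begin{lemma}
\label{lem:dual}
For $0\le c<\infty$,
\begin{equation}
\label{eq:dual}
\ws(c)=\max_\pm\ \sup_{z\ge0}\,\left[\Delta^\pm(z)-cz\right].
\end{equation}
In particular, $\ws$ is bounded, convex and non-increasing, and tends to $h_X-h_Y$ as $c\to\infty$.
\begin{proof}
Write $P(\alpha)=(1-\alpha)h_\alpha$, so that $\phi(t)=(1+t)P(t/(1+t))$.
Since $P$ is convex, $yP(x/y)$ is jointly convex for $x\ge0$, $y>0$.
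So $\phi$ is convex for $t\ge0$ and concave for $t\le-1$.
It is also bounded and continuous, and Legendre duality gives
\begin{equation}
\phi(t)=\sup_{z\ge0}\,[g^+(z)-tz]\quad(t\ge0),\qquad \phi(t)=\inf_{z\ge0}\,[g^-(z)-tz]\quad(t\le-1).
\end{equation}
Expanding $g_Y^+$ in the first line below and $g_X^-$ in the second, and exchanging suprema,
\begin{align}
\sup_z\,[\Delta^+(z)-cz]&=\sup_{t\ge0}\,[\phi_X(t+c)-\phi_Y(t)],\\
\sup_z\,[\Delta^-(z)-cz]&=\sup_{t\le-1}\,[\phi_X(t)-\phi_Y(t-c)].
\end{align}
As $1/(1-\alpha)=1+t$, these are the two branches of Eq.~\eqref{eq:wstar}.
The remaining claims follow from Eq.~\eqref{eq:dual} and the properties of $\Delta^\pm$.
\end{proof}
\end{lemma}

Equation~\eqref{eq:dual} can be read as a budget.
Within $L\approx e^{nz}$ steps, the model meets $n$-cell events of probability $e^{-nz}$.
Reproducing the target at this level of rarity requires a compression by $e^{n\Delta^\pm(z)}$.
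To pay for it, the model has the supply $nw$ and its reserve $c\ln L\approx ncz$.
The theorems below show that this budget is necessary, and that nothing more is needed.

\subsection{The sorting converter.}
\label{sec:sorter}
Consuming $X$ and generating $Y$ separately would expose the battery to the fluctuations of both.
It is better to write a surprising output word, which is cheap, just when a surprising input word must be erased.
The difficulty is that the output then depends on the input, whose correlations could leak into it.
The next lemma removes this leak exactly.

\begin{lemma}
\label{lem:block}
Let $\cE_Y$ be the source of $Y$, with hidden system $S_Y$.
For every $\delta>0$, there is an integer $U$ such that the following exist for all large $N$: a distribution $q_1,\dots,q_U>0$, effects $F_u$ on $A^N$ with $\sum_uF_u\le\id$, and channels $\cG_u$ from $S_Y$ to $B^NS_Y$, which satisfy
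\begin{enumerate}[label=\roman*.]
\item $\tr F_u\rho_N[\omega]=q_u$ for every state $\omega$ of the input's hidden system;
\item $\sum_uq_u\cG_u=\cE_Y^N$;
\item $W_u:=\ln\left(U\,\tr F_u\,\|\cG_u(\id)\|\right)\le N[\ws(c)+\delta]+c\ln(1/q_u)$ for all $u$ and all $0\le c<\infty$.
\end{enumerate}
If both patterns are classical, then $F_u$ and $\cG_u$ can be chosen classical.
\end{lemma}
The proof is in Appendix~\ref{app:sorter}.

The {\bf sorting converter} keeps a copy of $S_Y$ in its memory.
It measures a block of $N$ input cells to obtain a label $u$, erases the block, and writes an output block with $\cG_u$, drawing work $W_u$.
Its block maps
\begin{equation}
\label{eq:blockmap}
\mathcal B_u(\xi\otimes\omega):=\tr(F_u\xi)\,\cG_u(\omega)\qquad\text{obey}\qquad \mathcal B_u(\id)\le e^{W_u}\id/U,
\end{equation}
and so satisfy Eq.~\eqref{eq:gibbs} with a degenerate memory.
By property i, each label has distribution $q$ whatever the earlier labels were.
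The labels are thus independent, and by property ii the output is exactly $Y$.

To act on one cell at a time, the converter uses a delay buffer, as in~\cite{Garner21} and the catalysts of~\cite{DuanFLY05}.
Its memory is the direct sum of the spaces $A^jB^{N-j}S_Y$ over a classical phase $j=0,\dots,N-1$.
It starts at phase $0$ in the state $\cE_Y^N(\pi_Y)$.
Each step stores the incoming cell, releases the oldest buffered output cell, and advances the phase.
This is unitary and costs no work.
In the step that completes an input block, the converter also applies Eq.~\eqref{eq:blockmap} and returns to phase $0$.

\subsection{The work cost with an unlimited battery.}
Let $W^{(L)}$ be the total work drawn in $L$ steps.
For a random amount of work $W$, write $\langle W\rangle_c:=c\ln\langle e^{W/c}\rangle$.
This is non-increasing in $c$.
Its limits are the largest value that occurs, $\langle W\rangle_0$, and the mean, $\langle W\rangle_\infty$.

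\begin{theorem}
\label{thm:exact}
Let $X$ and $Y$ be patterns as in Definition~\ref{def:pattern}.
\begin{enumerate}[label=\roman*.]
\item Every exact finite model taking $X$ to $Y$ has $\liminf_L\langle W^{(L)}\rangle_c/L\ge\ws(c)$ for all $c\in[0,\infty]$.
\item For every $\delta>0$, there is one exact finite model with $\lim_L\langle W^{(L)}\rangle_c/L\le\ws(c)+\delta$ for all $c\in[0,\infty]$. Its memory is degenerate, and it is classical if both patterns are.
\end{enumerate}
\begin{proof}
{\bf i.} Let $c<\infty$, and suppose $\langle W^{(n)}\rangle_c\le nw$ for infinitely many $n$.
Fix $0<z<z'$.
For these $n$, the work exceeds $W_0=n(w+cz')$ with probability at most $e^{-nz'}$, by Markov's inequality (trivially so if $c=0$).
Let $p$ be $e^{-nz}$ or $1-e^{-nz}$, and let $G$ attain $V_n^Y(p)$.
The effect $F$ of Eq.~\eqref{eq:liouville} then has probability at least $p-e^{-nz'}$.
Averaging it over the initial memory state gives an effect on $A^n$ with no larger trace, so
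\begin{equation}
V_n^X(p-e^{-nz'})\le e^{W_0+m}\,V_n^Y(p).
\end{equation}
By Lemma~\ref{lem:volume}, $\Delta^\pm(z)\le w+cz'$.
Letting $z'\to z$, Lemma~\ref{lem:dual} gives $w\ge\ws(c)$.

The case $c=\infty$ is the known entropy-rate bound, which in this setting follows from data processing for the relative entropy $D$.
Let $\xi$ be the initial state of $RA^L$, and $\Pi$ its support projector.
The model never stalls, so $\sum_W\cN_W$ preserves the trace on this support.
With Eq.~\eqref{eq:iterated},
\begin{equation}
-H_1(\rho_L)\ge D(\xi\|\Pi)\ge\sum_WD\big(\cN_W(\xi)\,\|\,e^{-W}\cN_W(\Pi)\big)-\langle W^{(L)}\rangle\ge-H_1(\sigma_L)-m-\langle W^{(L)}\rangle .
\end{equation}

{\bf ii.} Choose $0<c_0<\infty$ with $\ws(c_0)\le\ws(\infty)+\delta/3$.
Take the sorting converter with tolerance $\delta/3$, and with $N$ so large that $c_0\ln U\le N\delta/3$.
For $c\le c_0$, Lemma~\ref{lem:block}.iii bounds the work of one block by
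\begin{equation}
\langle W_u\rangle_c\le N[\ws(c)+\delta/3]+c\ln U\le N[\ws(c)+2\delta/3].
\end{equation}
For $c>c_0$, we have $\langle W_u\rangle_c\le\langle W_u\rangle_{c_0}\le N[\ws(c)+\delta]$.
Finally, $W^{(L)}$ is a sum over $\lfloor L/N\rfloor$ independent blocks, and $\langle\cdot\rangle_c$ is additive over independent terms.
\end{proof}
\end{theorem}

In particular, the entropy-rate bound is the infimum of the mean cost for every such pair of patterns.
Moreover, no compromise is needed between a low mean cost and a low risk of large costs.

\subsection{The work cost with a finite battery.}
We now come to the main result.

\begin{theorem}
\label{thm:main}
Let $X$ and $Y$ be patterns as in Definition~\ref{def:pattern}, and let $0\le c<\infty$.
Consider self-contained models with supply $w$ that take $X$ to $Y$.
\begin{enumerate}[label=\roman*.]
\item If $w>\ws(c)$, there is a constant $m_0$ such that, for all $L$ and all $0<\epsilon<1$, some model of capacity $m\le c\ln(L/\epsilon)+m_0$ has $\epsilon_L\le\epsilon$.
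For $c=0$, a single model is exact.
The memory can be chosen degenerate, and the model is classical if both patterns are.
\item If $w<\ws(c)$, there is a $c'>c$ such that the least error $\epsilon_L$ of any model of capacity $m\le c'\ln L$, classical or quantum, tends to $1$ as $L\to\infty$.
\end{enumerate}
\begin{proof}
{\bf i.} Write $w=\ws(c)+3\delta$, and take the sorting converter with tolerance $\delta$.
Give it an internal classical battery with energies $i=0,\dots,b$, initially full.
On label $u$, move the battery from $i$ to $\min(i+d_u,b)$, where
\begin{equation}
d_u:=\lfloor Nw-W_u-\ln2\rfloor ,
\end{equation}
and stall if $i+d_u<0$.

Every level sent to $i'$ satisfies $i\ge i'-d_u$, so these levels have total Gibbs weight at most $2e^{d_u}e^{-i'}$.
By Eq.~\eqref{eq:blockmap}, the whole block operation therefore increases the Gibbs operator by a factor of at most $\sum_u2e^{d_u+W_u}/U\le e^{Nw}$.
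Now give phase $j$ of the delay buffer the energy $jw$.
Each of the first $N-1$ steps of a block raises this energy by $w$, and the last lowers it by $(N-1)w$.
Every step then satisfies Eq.~\eqref{eq:gibbs} with the single work value $w$.

By Lemma~\ref{lem:block}.iii, $d_u\ge N\delta-c\ln(1/q_u)$ for large $N$.
If $c=0$, the model never stalls, even with $b=0$, and so it is exact.
If $c>0$, fix $N$ so large that
\begin{equation}
\sum_uq_ue^{-d_u/c}\le Ue^{-N\delta/c}\le1 .
\end{equation}
We now use Lundberg's argument from ruin theory.
The labels are independent, so $\exp(-\sum d_u/c)$, with the sum starting at any given block, is a non-negative supermartingale.
The sum thus ever falls below $-b$ with probability at most $e^{-b/c}$.
A stall requires such a fall, counted from the last time the battery was full.
Hence a stall within $L$ steps has probability at most $Le^{-b/c}$, which is at most $\epsilon$ for $b=\lceil c\ln(L/\epsilon)\rceil$.
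Stalling only removes label sequences from the exact converter, so $\tilde\sigma_L\le\sigma_L$ and $\epsilon_L\le\epsilon$.
The capacity is $b+O(1)$.
Appendix~\ref{app:degenerate} replaces the energy levels with degenerate memory.

{\bf ii.} The proof divides the output into many windows, of length proportional to $\ln L$, and applies Eq.~\eqref{eq:liouville} to each.
Either the model writes a kind of word that $Y$ is very unlikely to contain, or it fails to write one that $Y$ is very likely to contain.
The full argument, which allows for entanglement between the memory and the input's source, is in Appendix~\ref{app:converse}.
\end{proof}
\end{theorem}

\begin{corollary}
\label{cor:size}
Fix $w>h_X-h_Y$ and $0<\epsilon<1$.
Let $m(L)$ be the infimum of the capacities of self-contained models with supply $w$ and $\epsilon_L\le\epsilon$.
Then
\begin{equation}
\lim_{L\to\infty}\frac{m(L)}{\ln L}=c_\star:=\min\{c\ge0:\ws(c)\le w\}.
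\end{equation}
\begin{proof}
The minimum exists by Eq.~\eqref{eq:dual}.
For $c<c_\star$, apply Theorem~\ref{thm:main}.ii.
For $c>c_\star$, we have $\ws(c)<w$, because $\ws$ is convex and non-increasing with limit below $w$.
Apply Theorem~\ref{thm:main}.i.
\end{proof}
\end{corollary}
Equivalently, the smallest degenerate memory has dimension $L^{c_\star+o(1)}$.
For classical patterns, quantum memory does not improve this exponent.

\subsection{Generators, consumers and closed cycles.}
\label{sec:cycles}
Let the blank tape consist of independent, maximally mixed cells, so that all its R\'enyi rates equal $\ln|A|$.
By Eq.~\eqref{eq:wstar}, the threshold cost of generating a pattern from the blank tape, and the threshold yield of consuming it, are
\begin{equation}
\label{eq:gencons}
w_{\rm gen}(c)=\ln|A|-h_{1+1/c},\qquad w_{\rm con}(c)=\ln|A|-h_{c/(1+c)}.
\end{equation}
For example, take the perturbed coin: a binary Markov chain that flips with probability $p$.
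Its rates are $h_\alpha=H_\alpha(p,1-p)$, and for $p=0.1$:
\begin{center}
\begin{tabular}{|c|cccc|}
\hline
$c$ & $0$ & $1$ & $10$ & $\infty$\\
\hline
$w_{\rm gen}$ & $0.588$ & $0.495$ & $0.389$ & $0.368$\\
$w_{\rm con}$ & $0$ & $0.223$ & $0.347$ & $0.368$\\
\hline
\end{tabular}
\end{center}
The engine of~\cite{Garner21} generates a pattern at temperature $T_{\rm gen}$ and consumes it at $T_{\rm con}$.
When $w_{\rm con}>0$, these thresholds give it the efficiency $1-T_{\rm gen}w_{\rm gen}/(T_{\rm con}w_{\rm con})$.
This falls short of Carnot's whenever the two R\'enyi rates in Eq.~\eqref{eq:gencons} differ.

Next, consider a cycle $X\to Y\to X$ of two exact self-contained models at one temperature.
The infimum of their total supply is the difference between the maximum and the minimum of $h_\alpha(X)-h_\alpha(Y)$.
The cycle can therefore approach reversibility if and only if the two R\'enyi curves differ by a constant.
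For instance, the perturbed coin and a sequence of independent coins of bias $p$ can be converted into each other exactly, forever, at any positive supply.

For large capacities, the excess over the entropy-rate bound takes a simple form.
\begin{corollary}
\label{cor:square}
Suppose $h_\alpha(X)$ and $h_\alpha(Y)$ are differentiable at $\alpha=1$, and for each pattern define $\varsigma\ge0$ by $\varsigma^2=-2\,\partial_\alpha h_\alpha|_{\alpha=1}$.
Then as $c\to\infty$,
\begin{equation}
\ws(c)=h_X-h_Y+\frac{(\varsigma_X-\varsigma_Y)^2}{2c}+o(1/c).
\end{equation}
\begin{proof}
We have $\phi(t)=h+\varsigma^2/(2t)+o(1/|t|)$ as $|t|\to\infty$, and $\phi$ is monotonic on each branch.
So Eq.~\eqref{eq:gpm} gives $g^\pm(z)=h\pm\varsigma\sqrt{2z}+o(\sqrt z)$ as $z\to0$.
Since $\Delta^\pm$ is bounded, only $z=O(1/c)$ matters in Eq.~\eqref{eq:dual}.
Maximizing $|\varsigma_X-\varsigma_Y|\sqrt{2z}-cz$ gives the claim.
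\end{proof}
\end{corollary}
The hypothesis holds for classical patterns with finitely many causal states.
There, $(1-\alpha)h_\alpha$ is the logarithm of the Perron root of an irreducible matrix whose entries are analytic in $\alpha>0$.
For independent cells, $\varsigma^2$ is the variance of a cell's surprisal.
Taking $L\to\infty$ first and then the dissipation to zero, an optimal self-contained model with $\varsigma_X\ne\varsigma_Y$ thus obeys
\begin{equation}
(\text{dissipation per step})\times(\text{capacity})\simeq\tfrac12(\varsigma_X-\varsigma_Y)^2\ln L .
\end{equation}

\section{Discussion}
\label{sec:discussion}
\subsection{Relation to other second laws.}
Several special cases and neighbours of Eq.~\eqref{eq:wstar} are known.
For independent cells and $c=0$, it expresses the second laws of Brand\~ao \emph{et al.}~\cite{BrandaoHNOW15}.
Sufficiency in that case follows from large-sample majorization~\cite{Jensen19,MuPST21} and a buffer~\cite{DuanFLY05}.
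For a consumer of independent classical cells, work plays the part of a code length.
The order $c/(1+c)$ in Eq.~\eqref{eq:gencons} is then the one in Campbell's coding theorem~\cite{Campbell65} and in Jelinek's theorem on buffer overflow~\cite{Jelinek68}.
At $c=\infty$, tightness for classical patterns with finitely many causal states already follows by combining the consumer and generator of~\cite{GarnerTVG17,Garner21}.
Gerhold and Fiderer~\cite{GerholdF26} find the corresponding mean value for consumers of quantum patterns.

Between these ends, the closest results concern single systems or independent copies.
Richens and Masanes~\cite{RichensM16} study work with bounded fluctuations.
Rubboli and Tomamichel~\cite{RubboliT22} show that a catalyst with residual correlation $\epsilon$ can need free energy of order $\ln(1/\epsilon)$.
Corollary~\ref{cor:size} gives an exact coefficient for the related task of sustained operation.
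Lipka-Bartosik \emph{et al.}~\cite{LipkaCRTK24} derive large-deviation conversion rates when all the copies are processed together, also by comparing optimal tests in both tails.
The cancellation at $\varsigma_X=\varsigma_Y$ in Corollary~\ref{cor:square} is a counterpart of the resonance of Korzekwa, Chubb and Tomamichel~\cite{KorzekwaCT19}.

What is added here is the whole trade-off between work, capacity and running time, with matching bounds, for a correlated input and a correlated output, either of which may be quantum.

\subsection{Conclusion and outlook.}
Once its battery is counted, a finite model obeys a family of second laws, and these fix its threshold cost.
Capacity does not remove any one of them.
Rather, it shifts the R\'enyi order of the input relative to that of the output, by an amount set by $m/\ln L$.
Details of the sources, such as their crypticity or whether they are quantum, affect the threshold only through $h_\alpha$.

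The results have limits that suggest further questions.
Theorem~\ref{thm:main} does not decide the case $w=\ws(c)$, and I have not optimized $m_0$, which in this construction grows as the threshold is approached.
The quantum converter is shown to satisfy Eq.~\eqref{eq:gibbs}, but not to be exactly realizable with energy-conserving unitaries and a heat bath.
Tapes with coherence between different energies are not covered.
Finally, an agent that must answer each input at once, according to a prescribed strategy, faces further costs~\cite{ThompsonRGEG25}.
How do these combine with the cost of a finite battery?

\appendix

\section{The spectrum of a pattern}
\label{app:spectrum}
\subsection{Forgetting the hidden state}
For a given source, let $D=|S|$ and $C=\|\pi^{-1}\|$, so that $\id\le C\pi$.
We will often use that a positive operator $\xi$ on two systems $Q,Z$ obeys
\begin{equation}
\label{eq:pinch}
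\xi_{QZ}\le|Z|\;\xi_Q\otimes\id_Z .
\end{equation}
Indeed, $\xi_Q\otimes\id/|Z|$ is the average of $|Z|^2$ unitary conjugates of $\xi$, one of which is $\xi$ itself.

For integers $1\le\ell\le k$, write $N=n+k$.
Let $\Phi$ be the channel from $N$ cells to $n$ cells that picks $j\in\{\ell,\dots,k\}$ uniformly, keeps cells $j+1,\dots,j+n$, and discards the rest.
It has at most $K_0:=(k+1)|A|^k$ Kraus operators.
Also $\Phi(\id)=|A|^k\id$, so that $\tr\Phi^\dagger(G)=|A|^k\tr G$.

Let $\bar\cM$ be the average of $\cM^0,\dots,\cM^{k-\ell}$, and let $\cP(\omega):=\pi\tr\omega$.
As $\pi$ is the only stationary state, $\bar\cM\to\cP$ when $k\to\infty$.
The Choi operator of $\cP$ is positive definite.
So for any $0<\kappa\le\frac12$ and all large $k$,
\begin{equation}
\label{eq:cp}
(1-\kappa)\cP\le\bar\cM\le(1+\kappa)\cP ,
\end{equation}
meaning that the differences are completely positive.
Since $\Phi(\rho_N[\omega])=\rho_n[\bar\cM\cM^\ell(\omega)]$, it follows for all $n,n'$ and all states $\omega$ that
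\begin{equation}
\label{eq:forget}
\Phi(\rho_N[\omega])\ge\tfrac12\rho_n,\qquad(\mathrm{id}\otimes\Phi)(\rho_{n'+N})\ge\tfrac12\,\rho_{n'}\otimes\rho_n .
\end{equation}
The constants $\ell,\kappa,k$ are chosen in this order and never depend on $n$.
Lemma~\ref{lem:sort} will need $\ell$ large enough and $\kappa$ small enough.
One choice serves any finite collection of sources.

\subsection{Proof of Lemma~\ref{lem:volume}}
The proof uses the gluing method of large-deviation theory.
Related arguments appear in~\cite{FengL02} for products of non-negative matrices, and in~\cite{HiaiMO07} for finitely correlated states.

{\bf Gluing.}
Let $\nu_n(\lambda)$ count the eigenvalues of $\rho_n$ that are at least $\lambda>0$.
We have $\rho_{n'+N}\le\Pi+\lambda\id$ for a projector $\Pi$ of rank $\nu_{n'+N}(\lambda)$.
Apply $\mathrm{id}\otimes\Phi$, which multiplies ranks by at most $K_0$.
By Eq.~\eqref{eq:forget}, at most $K_0\nu_{n'+N}(\lambda)$ eigenvalues of $\rho_{n'}\otimes\rho_n$ exceed $2K_0\lambda$.
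With $K=4K_0$, this gives
\begin{equation}
\label{eq:glue}
\nu_{n'+n+k}(\lambda'\lambda/K)\ge\nu_{n'}(\lambda')\,\nu_n(\lambda)/K .
\end{equation}

Let $\cA$ be the set of $(a,s)\in\mathbb R^2$ such that, for every $\eta>0$, we have $\nu_n(e^{-n(a+\eta)})\ge e^{n(s-\eta)}$ for all large $n$.
This set is closed, contains $(\ln|A|,0)$, and is preserved by raising $a$ or lowering $s$.
Its points obey $a\ge0$ and $s\le\min(a,\ln|A|)$.
It is convex, by Eq.~\eqref{eq:glue} with $n'$ and $n$ in any fixed limiting proportion.
For $\alpha\ge0$, define the convex function
\begin{equation}
P(\alpha):=\sup_{(a,s)\in\cA}(s-\alpha a).
\end{equation}

{\bf Existence of the rates.}
Directly from the definition, $\liminf_n\frac1n\ln\tr\rho_n^\alpha\ge P(\alpha)$.
Conversely, let $\lambda_i>0$ be the $i$th largest eigenvalue of $\rho_n$.
Any length is a multiple of $n+k$ plus a remainder between $1$ and $n+k$.
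So repeated use of Eq.~\eqref{eq:glue} shows that $\big(\ln(K/\lambda_i),\ln(i/K)\big)/(n+k)$ lies in $\cA$.
Hence $\lambda_i^\alpha\le K^{1+\alpha}e^{(n+k)P(\alpha)}/i$, and summing over $i$,
\begin{equation}
\tr\rho_n^\alpha\le K^{1+\alpha}\,e^{(n+k)P(\alpha)}\,(1+n\ln|A|).
\end{equation}
Thus $\frac1n\ln\tr\rho_n^\alpha\to P(\alpha)$.
So $P(1)=0$, and $h_\alpha=P(\alpha)/(1-\alpha)$ for finite $\alpha\ne1$.
The rate $h_1$ exists by subadditivity.
Monotonicity in $\alpha$ is inherited from $H_\alpha$.

{\bf Continuity.}
The function $P$ is continuous on $(0,\infty)$ by convexity.
It is continuous at $0$ because it is non-increasing and lower semicontinuous.
The bounds $H_\infty\le H_\alpha\le\frac\alpha{\alpha-1}H_\infty$, for $\alpha>1$, give existence and continuity at $\alpha=\infty$.

At $\alpha=1$, I use the quantum Shannon--McMillan theorem~\cite{BjelakovicKSS04}: for an ergodic stationary state of a spin chain, if an eigenvalue $\lambda$ of $\rho_n$ is drawn with probability $\lambda$, then $\Lambda_n:=-\frac1n\ln\lambda$ converges in probability to $h$.
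Our patterns are ergodic because $\bar\cM\to\cP$.
For each real $\theta$, it follows that $\langle e^{\theta\Lambda_n}\rangle\to e^{\theta h}$.
Indeed, for $\theta\le0$ the variable is bounded, and for $0<2\theta\le n$ Jensen's inequality bounds its second moment by $\langle e^{n\Lambda_n}\rangle^{2\theta/n}\le|A|^{2\theta}$.

By Eq.~\eqref{eq:pinch}, $\cE^n(\pi)\le CD\,\rho_n\otimes\pi$, and so $\rho_{jn}\le(CD)^j\rho_n^{\otimes j}$.
Letting $j\to\infty$ gives $nP(\alpha)\le\ln\tr\rho_n^\alpha+\alpha\ln(CD)$.
At $\alpha=1-\theta/n$, this reads
\begin{equation}
\theta\,h_{1-\theta/n}\le\ln\langle e^{\theta\Lambda_n}\rangle+(1-\theta/n)\ln(CD).
\end{equation}
Let $n\to\infty$, divide by $\theta$, and let $\theta\to\pm\infty$.
The left limit of $h_\alpha$ at $1$ is then at most $h$, and the right limit is at least $h$.
With monotonicity, this proves part i.

{\bf Volumes.}
For $0\le\alpha<1$, the eigenvalues of a state $\rho$ below $\lambda$ have total weight at most $\lambda^{1-\alpha}\tr\rho^\alpha$, and at most $\lambda^{-\alpha}\tr\rho^\alpha$ others remain.
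For $\alpha>1$, H\"older's inequality gives $\tr F\rho\le(\tr\rho^\alpha)^{1/\alpha}(\tr F)^{1-1/\alpha}$.
With $t=\alpha/(1-\alpha)$, these imply
\begin{equation}
\ln V_n(1-p)\le H_\alpha(\rho_n)+t\ln\tfrac1p\quad(\alpha<1),\qquad \ln V_n(p)\ge H_\alpha(\rho_n)+t\ln\tfrac1p\quad(\alpha>1).
\end{equation}
Optimizing over $\alpha$ gives one inequality in each claim of part ii.

For the other inequalities, we first show that $(a,s)\in\cA$ whenever $s-\alpha a\le P(\alpha)$ for all $\alpha\ge0$.
A point outside $\cA$ is strictly separated from it by some functional $ys-xa$ with $x,y\ge0$.
Since $s-a\le0$ on $\cA$, we may add a small multiple of $s-a$ to ensure $y>0$.
The point then violates the condition at $\alpha=x/y$.

For $a=s+z'$ with $z'>0$, the condition holds whenever $g^-(z')\le s\le g^+(z')$.
As $g^-\le h\le g^+$, both endpoints qualify.
So take $0<z'<z$, $s=g^\pm(z')$ and $0<2\eta<z-z'$.
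For large $n$, there are $\nu\ge e^{n(s-\eta)}$ eigenvalues of size at least $\lambda=e^{-n(s+z'+\eta)}$, and $\nu\lambda>2p_n$.
Let $\Pi$ project onto their eigenvectors.
Any effect with $\tr F\le\nu/2$ misses a weight of at least $\lambda\tr[(\id-F)\Pi]\ge\nu\lambda/2>p_n$.
So $V_n(1-p_n)\ge\nu/2$.
The effect $p_n\Pi/(\nu\lambda)$ shows that $V_n(p_n)\le p_n/\lambda$.
Use $s=g^+(z')$ in the first bound and $s=g^-(z')$ in the second, and let $z'\to z$. \qed

\section{The sorting converter}
\label{app:sorter}
\subsection{Labels that reveal nothing about the source}
For $0\le p\le1$, write $r(p):=\min(p,1-p)$ and $p^\pm:=p\pm r(p)/2$.

\begin{lemma}
\label{lem:sort}
For any source, $\ell$, $\kappa$ and $k$ can be chosen so that the following holds for all $n$.
Let $G(p)$, $0\le p\le1$, be a non-decreasing family of effects on $n$ cells with $G(0)=0$ and $\tr G(p)\rho_n=p$.
Let $0=p_0<\dots<p_U=1$ satisfy $p_{u-1}^+\le p_u^-$.
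Then there are effects $F_1,\dots,F_U$ on $N=n+k$ cells with $\sum_uF_u\le\id$, such that
\begin{equation}
F_u\le\Phi^\dagger\big(G(p_u^+)\big)\qquad\text{and}\qquad\tr F_u\rho_N[\omega]=p_u-p_{u-1}\quad\text{for every state }\omega .
\end{equation}
\begin{proof}
The idea is to use the first $\ell$ cells to cancel what little dependence on $\omega$ survives $\Phi$.

For a Hermitian operator $O$ on $j$ cells, define $\widehat O$ on $S$ by $\tr\widehat O\omega=\tr O\rho_j[\omega]$.
The operators $\widehat O$ form a real vector space that contains $\id$ and grows with $j$.
Choose $\ell$ so large that it has reached its final value $\cO$.
For $Q\in\cO$, let $\cL_Q(\Theta):=(\cE^\ell)^\dagger(\Theta\otimes Q)$, where $\Theta$ is Hermitian on $\ell$ cells.
Then $\cL_{\widehat O}(\Theta)=\widehat{\Theta\otimes O}$, so $\cL_Q$ takes values in $\cO$.

The map $\cL_\id$ is onto $\cO$, and so has a linear right inverse $\mathcal I$.
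For $Q$ near $\id$, the map $\cL_Q\mathcal I$ is invertible on $\cO$.
For any $Q'\in\cO$, the equation $\cL_Q(\Theta)=Q'$ is then solved by
\begin{equation}
\Theta=\tfrac12\id+\mathcal I(\cL_Q\mathcal I)^{-1}\big(Q'-\cL_Q(\tfrac12\id)\big).
\end{equation}
This solution is continuous in $(Q,Q')$, and equals $\frac12\id$ at $(\id,\frac12\id)$.
Choose $\kappa$ so small that $0\le\Theta\le\id$ whenever $\|Q-\id\|\le\kappa$ and $\|Q'-\frac12\id\|\le2\kappa$.
Then choose $k$ so that Eq.~\eqref{eq:cp} holds.

Fix $0<p<1$, put $r=r(p)$, and write $\Phi^\dagger(G(p^\pm))=\id^{\otimes\ell}\otimes O_\pm$.
Apply Eq.~\eqref{eq:cp} to the positive operators $G(p^+)-G(p^-)$, $G(p^-)$ and $\id-G(p^-)$.
This gives
\begin{equation}
\|\widehat O_+-\widehat O_--r\id\|\le\kappa r,\qquad\|\widehat O_--p^-\id\|\le\kappa\,r(p^-)\le\tfrac32\kappa r .
\end{equation}
So $Q=(\widehat O_+-\widehat O_-)/r$ and $Q'=(p\id-\widehat O_-)/r$ admit a solution $0\le\Theta\le\id$.
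The effect
\begin{equation}
F(p):=\id\otimes O_-+\Theta\otimes(O_+-O_-)
\end{equation}
then satisfies $\widehat{F(p)}=\widehat O_-+r\cL_Q(\Theta)=p\id$, and
\begin{equation}
\Phi^\dagger\big(G(p^-)\big)\le F(p)\le\Phi^\dagger\big(G(p^+)\big).
\end{equation}
Both properties also hold for $F(0):=0$ and $F(1):=\Phi^\dagger(G(1))$.
(The latter has probability one for $\pi$, and so for every $\omega\le C\pi$.)
As $p_{u-1}^+\le p_u^-$, the $F(p_u)$ are non-decreasing.
Take $F_u:=F(p_u)-F(p_{u-1})$.
\end{proof}
\end{lemma}

\subsection{Splitting the target source}
Measuring the output cells would disturb a quantum pattern.
Instead, we sort the environment of its source.
Write $\cE_Y(\omega)=\tr_E(Z\omega Z^\dagger)$ for an isometry $Z$ from $S_Y$ to $BES_Y$.
Tracing out $B$ instead gives a source with the same $\cM$ and $\pi$.
Call its pattern $Y'$, with states $\sigma_n'$.
In this subsection, $C$ and $D$ refer to these two sources.

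Purify $\pi$ with a system $S'$ of dimension $D$.
After $n$ steps, the state of $B^nE^nS_YS'$ is pure, so $\sigma_n$ has the same non-zero spectrum as the marginal on $E^nS_YS'$.
By Eq.~\eqref{eq:pinch}, $\tr\sigma_n^\alpha\le D^{2+2\alpha}\tr\sigma_n'^{\,\alpha}$.
The same holds with $B$ and $E$ exchanged.
Hence $Y$ and $Y'$ have the same $h_\alpha$, and the same $g^\pm$.

\begin{lemma}
\label{lem:split}
For thresholds as in Lemma~\ref{lem:sort}, put $q_u=p_u-p_{u-1}$.
There are channels $\cG_u$ with $\sum_uq_u\cG_u=\cE_Y^N$ and
\begin{equation}
\|\cG_1(\id)\|\le\frac{CD^3\|\sigma_n'\|}{q_1},\qquad\|\cG_u(\id)\|\le\frac{3CD^3}{V_n^{Y'}(p_{u-1}^-)}\quad(u\ge2).
\end{equation}
\begin{proof}
Let $\lambda_i$ be the non-zero eigenvalues of $\sigma_n'$.
For $0\le x\le1$, define $\tau(x)\in[0,\|\sigma_n'\|]$ by $\sum_i\min(\lambda_i,\tau(x))=x$.
Let $G'(x)$ have eigenvalue $\min(1,\tau(x)/\lambda_i)$ on the $i$th eigenvector, and vanish on the kernel.
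This family meets the hypothesis of Lemma~\ref{lem:sort}, and $G'(x)\sigma_n'\le\tau(x)\id$.

Let $0<p<1$ and $\tau=\tau(1-p)$, and let $\Pi$ project onto the $\nu$ eigenvalues above $\tau$.
Then $\nu\tau\le1-p$ and $\tr\Pi\sigma_n'=p+\nu\tau$.
The effect $p\Pi/(p+\nu\tau)$ has probability $p$, so
\begin{equation}
\label{eq:level}
\tau(1-p)\,V_n^{Y'}(p)\le\frac{p\,\nu\tau}{p+\nu\tau}\le r(p).
\end{equation}

Apply Lemma~\ref{lem:sort} to $Y'$, with the family $G'$ and the thresholds $1-p_u$ in increasing order.
After reversing the labels, we have effects $F_u'$ on $E^N$ that have probability $q_u$ from every hidden state, and satisfy $F_u'\le\Phi^\dagger(G'(1-p_{u-1}^-))$.

For $O\ge0$ on $E^j$, let $\cG[O](\omega):=\tr_{E^j}(O\,Z^j\omega Z^{j\dagger})$, where $Z^j$ denotes $j$ successive uses.
This map is completely positive, and depends linearly on $O$.
Set $\cG_u:=\cG[F_u']/q_u$.
It preserves the trace, because $F_u'$ has probability $q_u$ from every state.
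The map $\cG[\id-\sum_uF_u']$ is completely positive and sends every state to trace zero, so it vanishes.
Hence $\sum_uq_u\cG_u=\cE_Y^N$.

For the norms, take $G=G'(x)$ and consider the vector $\sqrt G\,Z^n|\pi\rangle_{S_YS'}$.
Its marginal on $B^nS_Y$ is $\cG[G](\pi)$.
This has the same norm as the marginal on $E^nS'$, which by Eq.~\eqref{eq:pinch} is at most $D\tau(x)$.
So $\cG[G](\id)\le CD\tau(x)\id$.
The map $\cG[\Phi^\dagger(G)]$ is an average of maps in which $\cG[G]$ is preceded and followed by some uses of $\cE_Y$.
Since $\cE_Y^j(\id)$ has trace $D$, it is at most $D\id$.
Therefore
\begin{equation}
q_u\|\cG_u(\id)\|\le CD^3\,\tau(1-p_{u-1}^-).
\end{equation}
For $u=1$, use $\tau(1)=\|\sigma_n'\|$.
For $u\ge2$, use Eq.~\eqref{eq:level} and $r(p_{u-1}^-)\le\frac32r(p_{u-1})\le3q_u$.
\end{proof}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:block}}
By the properties of $g^\pm$ listed after Lemma~\ref{lem:volume}, we can choose $\eta>0$, and then an integer $J\ge1$, such that each of
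\begin{equation}
\label{eq:mesh}
g_X^+(\eta)-h_X,\qquad h_Y-g_Y^-(\eta),\qquad h_0(X)-g_X^+(J\eta),\qquad g_Y^-(J\eta)+J\eta-h_\infty(Y)
\end{equation}
is at most $\delta/4$.
By concavity and convexity, $g_X^+$ and $g_Y^-$ then change by at most $\delta/4$ over any interval of length $\eta$.
Let $U=2J+1$, and take the thresholds
\begin{equation}
0<e^{-nJ\eta}<\dots<e^{-n\eta}<1-e^{-n\eta}<\dots<1-e^{-nJ\eta}<1 .
\end{equation}
For large $n$, they satisfy $p_{u-1}^+\le p_u^-$.

For the input, let $G(p)$ fill the eigenvectors of $\rho_n$ in order of decreasing eigenvalue, the last one fractionally, until its probability is $p$.
Then $\tr G(p)=V_n^X(p)$.
Lemma~\ref{lem:sort} gives effects with property i and $\tr F_u\le|A|^kV_n^X(p_u^+)$.
Lemma~\ref{lem:split} gives channels with property ii.

By Lemma~\ref{lem:volume}, we have $\tr F_u\le e^{na_u+o(n)}$ and $\|\cG_u(\id)\|\le e^{-nb_u+o(n)}$.
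Also $q_u\le e^{-nz_u}$.
The exponents are as follows, with $1\le j<J$:
\begin{center}
\begin{tabular}{|c|ccc|}
\hline
$[p_{u-1},p_u]$ & $z_u$ & $a_u$ & $b_u$\\
\hline
$[0,\ e^{-nJ\eta}]$ & $J\eta$ & $g_X^-(J\eta)$ & $h_\infty(Y)-J\eta$\\
$[e^{-n(j+1)\eta},\ e^{-nj\eta}]$ & $j\eta$ & $g_X^-(j\eta)$ & $g_Y^-(j\eta+\eta)$\\
$[e^{-n\eta},\ 1-e^{-n\eta}]$ & $0$ & $g_X^+(\eta)$ & $g_Y^-(\eta)$\\
$[1-e^{-nj\eta},\ 1-e^{-n(j+1)\eta}]$ & $j\eta$ & $g_X^+(j\eta+\eta)$ & $g_Y^+(j\eta)$\\
$[1-e^{-nJ\eta},\ 1]$ & $J\eta$ & $h_0(X)$ & $g_Y^+(J\eta)$\\
\hline
\end{tabular}
\end{center}
In every row, the choice~\eqref{eq:mesh} gives $a_u-b_u\le\Delta^\pm(z_u)+\delta/2$ for one of the signs.
By Lemma~\ref{lem:dual}, $\Delta^\pm(z_u)\le\ws(c)+cz_u$ for every $c$.
So
\begin{equation}
W_u\le n[\ws(c)+\delta/2]+c\ln(1/q_u)+o(n),
\end{equation}
where the last term does not depend on $c$.
As $\ws$ is bounded and $N-n=k$ is fixed, property iii holds for all large $N$.

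If both sources are classical, replace each $F_u$ by its diagonal, and dephase the input and output of each $\cG_u$.
This preserves properties i and ii, and does not increase $W_u$. \qed

\section{Self-contained models}
\subsection{Trading the battery for memory}
\label{app:degenerate}
We use the standard embedding of Gibbs weights into degeneracies~\cite{BrandaoHNOW15}.
In the model of Theorem~\ref{thm:main}.i, the energy depends only on a classical label $y$, consisting of the phase and the battery level.
Let $\Gamma_y$ be its Gibbs weight.
For $\mu\ge1$, attach to sector $y$ a register of dimension $n_y=\lceil\mu\Gamma_y/\Gamma_{\min}\rceil$, and set all energies to zero.

A new step discards this register, performs the old step, and attaches a maximally mixed register of the new size.
Discarding sends $\id$ to at most $(\mu+1)\Gamma/\Gamma_{\min}$.
Attaching sends $\mu\Gamma/\Gamma_{\min}$ to at most $\id$.
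So the new model has the same output, supply $w+\ln(1+1/\mu)$, and memory dimension at most $(\mu+1)e^m$.
Starting from a supply strictly between $\ws(c)$ and the desired one, and taking $\mu$ large, completes the proof of Theorem~\ref{thm:main}.i.

\subsection{Proof of Theorem~\ref{thm:main}.ii}
\label{app:converse}
During a run, the memory may become entangled with the hidden system $S$ of the input.
The next lemma shows that this affects volumes only through constants.
Here $C$, $D$ and $K_0$ refer to the input's source.

\begin{lemma}
\label{lem:window}
Let $\omega$ be a state of $RS$, for any $R$, and let $\xi$ be the resulting state of $R$ and the next $N=n+k$ input cells.
For every effect $F$ on $RA^N$ and $0<p<\frac14$:
\begin{enumerate}[label=\roman*.]
\item if $\tr F\xi\ge p$, then $\tr F\ge V_N^X\big(p/(CD)\big)$;
\item if $\tr F\xi\ge1-p$, then $\tr F\ge V_n^X(1-4p)/(2DK_0)$.
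\end{enumerate}
\begin{proof}
Some pure component of $\omega$ also satisfies the hypothesis, so let $\omega$ be pure.
Its Schmidt rank is at most $D$.
Compressing $F$ to the support of $\omega_R$ does not increase its trace, so we may assume $|R|\le D$.

{\bf i.} From $\omega\le C\,\id_R\otimes\pi$, we get $\xi\le C\,\id_R\otimes\rho_N$.
So the effect $\tr_R(F)/D$ has probability at least $p/(CD)$ in $\rho_N$.

{\bf ii.} Let $\Pi$ project onto the eigenvalues of $F$ that are at least $\frac12$.
Then $\tr\Pi\le2\tr F$ and $\tr\Pi\xi\ge1-2p$.
For each of the positions kept by $\Phi$, the partial trace of $\Pi$ onto those $n$ cells has rank at most $D|A|^k\tr\Pi$.
Let $\Pi'$ project onto the sum of these supports, viewed as subspaces of $A^n$.
Then $\tr\Pi'\le2DK_0\tr F$ and $\id_R\otimes\Phi^\dagger(\Pi')\ge\Pi$.
By Eq.~\eqref{eq:forget},
\begin{equation}
\tfrac12\tr[(\id-\Pi')\rho_n]\le\tr\big[(\id-\Pi')\,\Phi(\rho_N[\omega_S])\big]\le2p .
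\end{equation}
Hence $\tr\Pi'\ge V_n^X(1-4p)$.
\end{proof}
\end{lemma}

Now let $w<\ws(c)$.
By Lemma~\ref{lem:dual} and continuity, $w+cz<\Delta^\pm(z)$ for some $z>0$ and one of the signs.
By continuity again, there are $c'>c$ and $0<z_1<z<z_2$ for which one of the following holds:
\begin{align}
w+c'z&<g_X^+(z_1)-g_Y^+(z_2),\label{eq:caseplus}\\
w+c'z&<g_X^-(z_2)-g_Y^-(z_1).\label{eq:caseminus}
\end{align}
For large $L$, let $n$ be the largest integer such that $M:=\lceil e^{nz}\rceil$ windows of $N=n+k$ cells fit into $L$ cells.
Then $\ln L=nz+o(n)$.
Consider any self-contained model with supply $w$ and capacity $m\le c'\ln L$.

Measure $\{G,\id-G\}$ on each output window, for an effect $G$ chosen below.
The model never revisits a cell, so each measurement may be made as soon as its window is written.
Given any earlier outcomes, and no stall so far, $RS$ is in some state $\omega$.
The probability that the next window is completed and gives $G$ is then $\tr F\xi$, with $\xi$ as in Lemma~\ref{lem:window}.
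By Eq.~\eqref{eq:liouville},
\begin{equation}
\label{eq:windowvolume}
\tr F\le e^{n(w+c'z)+o(n)}\tr G ,
\end{equation}
uniformly over these models.

{\bf Case~\eqref{eq:caseplus}: the model writes words that it should not.}
Let $G$ attain $V_N^Y(1-e^{-nz_2})$.
For the target pattern, every window gives $G$ with probability at least $1-Me^{-nz_2}$, which tends to $1$.
By Lemma~\ref{lem:volume} and Eqs.~\eqref{eq:caseplus} and~\eqref{eq:windowvolume}, $\tr F$ is exponentially smaller than $V_n^X(1-4e^{-nz_1})$.
By Lemma~\ref{lem:window}.ii, for large $n$ each of the model's windows gives $G$ with conditional probability below $1-e^{-nz_1}$.
So all of them do with probability at most $(1-e^{-nz_1})^M$, which tends to $0$.

{\bf Case~\eqref{eq:caseminus}: the model omits words that it should write.}
Let $G=\Phi^\dagger(G_0)$, where $G_0$ attains $V_n^Y(e^{-nz_1})$.
For the target pattern, Eq.~\eqref{eq:forget} shows that each window gives $G$ with conditional probability at least $\frac12e^{-nz_1}$.
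So some window does with probability at least $1-(1-\frac12e^{-nz_1})^M$, which tends to $1$.
By Lemma~\ref{lem:volume} and Eqs.~\eqref{eq:caseminus} and~\eqref{eq:windowvolume}, $\tr F$ is exponentially smaller than $V_N^X(e^{-nz_2}/(CD))$.
By Lemma~\ref{lem:window}.i, for large $n$ each of the model's windows gives $G$ with probability below $e^{-nz_2}$.
So some window does with probability at most $Me^{-nz_2}$, which tends to $0$.

In either case, there is an effect on the $L$ output cells whose probability tends to $1$ in $\sigma_L$, and to $0$ in $\tilde\sigma_L$ uniformly over the models.
Hence the least error tends to $1$. \qed

\begin{thebibliography}{99}
\bibitem{Landauer61} R.~Landauer, \emph{Irreversibility and heat generation in the computing process}, IBM J. Res. Dev. {\bf 5}, 183 (1961).
\bibitem{Bennett82} C.~H. Bennett, \emph{The thermodynamics of computation---a review}, Int. J. Theor. Phys. {\bf 21}, 905 (1982).
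\bibitem{MandalJ12} D.~Mandal and C.~Jarzynski, \emph{Work and information processing in a solvable model of Maxwell's demon}, Proc. Natl. Acad. Sci. USA {\bf 109}, 11641 (2012).
\bibitem{BoydMC16} A.~B. Boyd, D.~Mandal, and J.~P. Crutchfield, \emph{Identifying functional thermodynamics in autonomous Maxwellian ratchets}, New J. Phys. {\bf 18}, 023049 (2016).
\bibitem{GarnerTVG17} A.~J.~P. Garner, J.~Thompson, V.~Vedral, and M.~Gu, \emph{Thermodynamics of complexity and pattern manipulation}, Phys. Rev. E {\bf 95}, 042140 (2017).
\bibitem{BoydMC18} A.~B. Boyd, D.~Mandal, and J.~P. Crutchfield, \emph{Thermodynamics of modularity: Structural costs beyond the Landauer bound}, Phys. Rev. X {\bf 8}, 031036 (2018).
\bibitem{Garner21} A.~J.~P. Garner, \emph{The fundamental thermodynamic bounds on finite models}, arXiv:1912.03217.
\bibitem{HuangRGN23} R.~C. Huang, P.~M. Riechers, M.~Gu, and V.~Narasimhachar, \emph{Engines for predictive work extraction from memoryful quantum stochastic processes}, Quantum {\bf 7}, 1203 (2023).
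\bibitem{GerholdF26} F.~Gerhold and L.~J. Fiderer, \emph{The thermodynamic value of prediction with quantum memory}, arXiv:2612.29371.
\bibitem{BrandaoHNOW15} F.~Brand\~ao, M.~Horodecki, N.~Ng, J.~Oppenheim, and S.~Wehner, \emph{The second laws of quantum thermodynamics}, Proc. Natl. Acad. Sci. USA {\bf 112}, 3275 (2015).
\bibitem{Mueller18} M.~P. M\"uller, \emph{Correlating thermal machines and the second law at the nanoscale}, Phys. Rev. X {\bf 8}, 041051 (2018).
\bibitem{RubboliT22} R.~Rubboli and M.~Tomamichel, \emph{Fundamental limits on correlated catalytic state transformations}, arXiv:2111.13356.
\bibitem{FannesNW92} M.~Fannes, B.~Nachtergaele, and R.~F. Werner, \emph{Finitely correlated states on quantum spin chains}, Commun. Math. Phys. {\bf 144}, 443 (1992).
\bibitem{AlhambraMOP16} \'A.~M. Alhambra, L.~Masanes, J.~Oppenheim, and C.~Perry, \emph{Fluctuating work: From quantum thermodynamical identities to a second law equality}, Phys. Rev. X {\bf 6}, 041017 (2016).
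\bibitem{FaistR18} P.~Faist and R.~Renner, \emph{Fundamental work cost of quantum processes}, Phys. Rev. X {\bf 8}, 021011 (2018).
\bibitem{DuanFLY05} R.~Duan, Y.~Feng, X.~Li, and M.~Ying, \emph{Multiple-copy entanglement transformation and entanglement catalysis}, Phys. Rev. A {\bf 71}, 042319 (2005).
\bibitem{Jensen19} A.~K. Jensen, \emph{Asymptotic majorization of finite probability distributions}, arXiv:1808.05157.
\bibitem{MuPST21} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, \emph{From Blackwell dominance in large samples to R\'enyi divergences and back again}, arXiv:1906.02838.
\bibitem{Campbell65} L.~L. Campbell, \emph{A coding theorem and R\'enyi's entropy}, Inf. Control {\bf 8}, 423 (1965).
\bibitem{Jelinek68} F.~Jelinek, \emph{Buffer overflow in variable length coding of fixed rate sources}, IEEE Trans. Inf. Theory {\bf 14}, 490 (1968).
\bibitem{RichensM16} J.~G. Richens and L.~Masanes, \emph{Work extraction from quantum systems with bounded fluctuations in work}, Nat. Commun. {\bf 7}, 13511 (2016).
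\bibitem{LipkaCRTK24} P.~Lipka-Bartosik, C.~T. Chubb, J.~M. Renes, M.~Tomamichel, and K.~Korzekwa, \emph{Quantum dichotomies and coherent thermodynamics beyond first-order asymptotics}, arXiv:2303.05524.
\bibitem{KorzekwaCT19} K.~Korzekwa, C.~T. Chubb, and M.~Tomamichel, \emph{Avoiding irreversibility: Engineering resonant conversions of quantum resources}, arXiv:1810.02366.
\bibitem{ThompsonRGEG25} J.~Thompson, P.~M. Riechers, A.~J.~P. Garner, T.~J. Elliott, and M.~Gu, \emph{Energetic advantages for quantum agents in online execution of complex strategies}, arXiv:2503.19896.
\bibitem{FengL02} D.-J. Feng and K.-S. Lau, \emph{The pressure function for products of non-negative matrices}, Math. Res. Lett. {\bf 9}, 363 (2002).
\bibitem{HiaiMO07} F.~Hiai, M.~Mosonyi, and T.~Ogawa, \emph{Large deviations and Chernoff bound for certain correlated states on a spin chain}, J. Math. Phys. {\bf 48}, 123301 (2007).
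\bibitem{BjelakovicKSS04} I.~Bjelakovi\'c, T.~Kr\"uger, R.~Siegmund-Schultze, and A.~Szko\l a, \emph{The Shannon--McMillan theorem for ergodic quantum lattice systems}, Invent. Math. {\bf 155}, 203 (2004).
\end{thebibliography}

\end{document}
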